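# Random Multisets and the Almost Sure Upper and Lower Limits of Bootstrap Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the almost sure upper and lower limits of bootstrap means of independent and identically distributed random variables with a finite mean, for every nondecreasing bootstrap sample size $m_n\to\infty$. This is done in both models of Csörgő and Wu, in which the random numbers are either generated afresh at each step or taken from one fixed sequence. If $\liminf m_n/\log n<\infty$, the limits are the endpoints of a level set of Cramér's rate function. If $m_n/\log n\to\infty$, they are given by an explicit series test on the tails. The two models have the same limits, and no other model has a larger upper limit or a smaller lower limit. In particular, the strong law in the single-sequence model implies the strong law in every model. The main tool is a hitting theorem for the multisets of resampled indices, which allows these multisets to overlap heavily.

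## 1. Introduction

Let $X,X_0,X_1,\dots$ be independent and identically distributed random variables with finite mean $\mu$, and let $\{m_n\}$ be a nondecreasing sequence of positive integers tending to infinity. These assumptions are in force throughout. Efron's [9] bootstrap mean is
$$\mu_n=\frac1{m_n}\sum_{j=1}^{m_n}X_{Z_{n,j}},$$
where the entries of the $n$th *row* $Z_{n,1},\dots,Z_{n,m_n}$ are independent and uniform on $\{0,\dots,n-1\}$, and the whole array is independent of $\{X_k\}$.

A *model* is a choice of the joint distribution of the rows. Csörgő and Wu [7] singled out two, which we call the *basic models*. In the triangular model $Z_{n,j}=\lfloor nU_{n,j}\rfloor$, and in the single-sequence model $Z_{n,j}=\lfloor nU_j\rfloor$, where all the $U$'s are independent and uniform on $(0,1)$. The corresponding means are written $\mu_n^\triangle$ and $\mu_n^\star$.

Sufficient conditions for $\mu_n\to\mu$ almost surely (a.s.) go back to Athreya [3]. They were improved in [4], by Mikosch [14], and by Arenal-Gutiérrez, Matrán and Cuesta-Albertos [2]. For $m_n=\lfloor n^{1/\alpha}\rfloor$, $\alpha\ge1$, Csörgő and Wu showed that $\mathbb E(|X|\log^+|X|)^\alpha<\infty$ is sufficient in every model. They also obtained the first necessary conditions, for the basic models:

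- if $\alpha>3$, the strong law forces $\mathbb E|X|^\beta<\infty$ for all $1\le\beta<1+\alpha/3$;
- if $m_n=O(\log n)$, it forces $X$ to be degenerate.

They conjectured that $\mathbb E|X|^\alpha<\infty$ is necessary. For $m_n=n$ they asked whether $\mathbb E|X|\log^+|X|<\infty$ is necessary, or whether a finite mean is enough. Later work includes almost sure lim sup bounds [1], strong laws for more general random weights [5] and uniform strong laws [15]; see [6] for a survey. As far as we know, these works neither identify the limits when the strong law fails nor characterize the strong law for $\mu_n^\star$.

We find $\limsup\mu_n$ and $\liminf\mu_n$ in both basic models, with no further condition on $X$ or $\{m_n\}$. Put $p(x)=\mathbb P\{X\ge x\}$. A *pattern* is a finite sequence $\mathbf x=(x_1,\dots,x_r)$ with $r\ge1$ and $x_1\ge\dots\ge x_r>0$, and $|\mathbf x|$ denotes its sum. Define
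$$h_n(x)=x\max\{p(x),1/n\},\qquad w_n(\mathbf x)=\prod_{i=1}^rh_n(x_i),$$
$$v_n(\mathbf x)=\min\{1,np(x_1)\}\,\min\{1,nw_n(\mathbf x)\}.$$
We call $w_n(\mathbf x)$ the *weight* of $\mathbf x$. Finally, with $\inf\emptyset=\infty$, let
$$\Psi_n(t,L)=\sup\{v_n(\mathbf x):x_r\ge L,\ |\mathbf x|\ge tm_n\},$$
$$\tau(X)=\inf\Big\{t>0:\ \sum_{n}\frac{\Psi_n(t,L)}n<\infty\ \text{ for some }L>0\Big\}.\tag{1.1}$$
Informally, the first factor of $v_n$ is the chance that the data contain a value as large as $x_1$. The second is the chance that one of the next $n$ bootstrap samples then contains draws as large as $x_1,\dots,x_r$.

The main result, Theorem 4.2, states that if $m_n/\log n\to\infty$, then in both basic models
$$\limsup\mu_n=\mu+\tau(X)\quad\text{and}\quad\liminf\mu_n=\mu-\tau(-X)\qquad\text{a.s.}$$
All remaining nondecreasing sequences are covered by Theorem 4.1, a bootstrap counterpart of the Erdős–Rényi law [10]. (For moving averages, the range between that law and the strong law was studied by Lanzinger [13].) The conjecture and the questions above are settled as special cases.

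The method of [7] is to find rows whose multisets of indices are almost disjoint, so that the corresponding means are almost independent. We use that idea for logarithmic sample sizes. For larger $m_n$ too few rows are disjoint, and we show instead that the overlaps do not prevent a row from hitting a prescribed family of small random sets. This is the subject of Section 2. Section 3 treats the contribution of the large observations; its upper bound refines the scheme of truncation and conditional exponential inequalities used in [2, 7]. Bootstrap means are dealt with in Section 4, and Section 5 contains examples and open problems. Within each section the statements precede the proofs.

We write $\mathbb D$ for the set of powers of two. We shall use the Chernoff bounds for a binomial variable $B$ with mean $\nu$:
$$\mathbb P\{B\le\nu/2\}\le e^{-\nu/8},\qquad \mathbb P\{B\ge y\}\le(e\nu/y)^y\quad(y\ge\nu).\tag{1.2}$$

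## 2. The random multisets in a block of rows

Both theorems of this section hold in each of the basic models, where $Z_{n,j}$ is defined for all $j\ge1$. For $N\in\mathbb D$, $N\ge4$, put $K=N/4$ and $D_N=\{K,\dots,2K-1\}$. The sets $D_N$ are disjoint.

**Theorem 2.1.** *There are absolute constants $c_1>0$ and $N_1$ with the following property. Let $N\in\mathbb D$, $N\ge N_1$, and let $\pi:\{1,\dots,K\}\to D_N$ be a uniform random bijection, independent of the $U$'s. Let $1\le r\le\log N$. For $i\le r$, let $d_i\le K$ and $s_i$ be positive integers with $z_i:=s_id_i/K\le1$, and put $E_i=\pi(\{1,\dots,d_i\})$. Let $R\subset(N/2,N]$ be a nonempty set of integers, and let $J$ be a finite set of positive integers with $|J|\ge8\sum s_i$. Then, with probability at least*
$$c_1\min\{1,\,30^{-r}|R|\,z_1\cdots z_r\},$$
*there are $n\in R$ and distinct $j_1,\dots,j_r\in J$ such that $Z_{n,j_i}\in E_i$ for all $i$.*

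Up to a factor exponential in $r$ inside the minimum, this is what independent rows would give. For logarithmic sample sizes a simpler fact is enough.

**Theorem 2.2.** *Let $C>0$ and $0<\eta<1$, and let $N\to\infty$ through integers for which $m_N\le C\log N$. There are integers $m=m(N)\in[m_{\lceil N/2\rceil},m_N]$ such that, with probability tending to one, at least $N^{1-\eta}$ rows $n\in(N/2,N]$ with $m_n=m$ can be found whose entries $Z_{n,j}$, $j\le m$, are all different, both within and between these rows.*

**Proof of Theorem 2.1.** Put $Q=z_1\cdots z_r$ and $s=\sum s_i$.

In the triangular model, take disjoint subsets of $J$ of sizes $s_1,\dots,s_r$. Given $\pi$, the rows succeed independently, each with probability at least $\prod(1-e^{-z_i/4})\ge8^{-r}Q$. The claim follows.

Now consider the single-sequence model. Some interval of length $N/(2r)$ contains a subset $R'$ of $R$ with $|R'|\ge|R|/r$. Let $n_0=\min R'$ and $n_1=\max R'$, so that $n_1\le n_0(1+1/r)$. Put $T=[K/n_1,2K/n_0]\subset[1/4,1)$. For every $n\in R'$, the interval $T$ contains all cells $[k/n,(k+1)/n)$ with $k\in D_N$, and its length satisfies
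$$K\le n|T|\le K(1+2/r).$$
Since $|T|\ge1/4$, (1.2) shows that with probability at least $1-e^{-1/4}$ at least $s$ of the $U_j$, $j\in J$, fall in $T$. Condition on which of them do. Split the first $s$ of these indices into groups $J_1,\dots,J_r$ of sizes $s_1,\dots,s_r$. The corresponding $U_j$ are independent, uniform on $T$, and independent of $\pi$. Set
$$W_n=\prod_{i=1}^r\#\{j\in J_i:\lfloor nU_j\rfloor\in E_i\},\qquad W=\sum_{n\in R'}W_n .$$
Then $\mathbb EW_n=\prod_i s_id_i/(n|T|)\ge e^{-2}Q$, and
$$\mathbb E(W_nW_{n'}\mid\pi)\le\prod_{i=1}^r\big\{s_i(s_i-1)(d_i/K)^2+s_i\nu_i\big\}.\tag{2.1}$$
Here $\nu_i=\mathbb P\{\lfloor nU\rfloor\in E_i,\lfloor n'U\rfloor\in E_i\mid\pi\}\le d_i/K$, with $U$ uniform on $T$. In particular, $\mathbb EW_nW_{n'}\le2^rQ$ for all $n,n'$.

We claim that if $n'\ge n+4$ and $S\subset\{1,\dots,r\}$, then
$$\mathbb E\prod_{i\in S}\nu_i\le\prod_{i\in S}\frac{d_i}K\,\Big(2\prod_{i\in S}\frac{d_i}K+\frac{4r^2}K\Big).\tag{2.2}$$
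For $i\in S$, take $\ell_i$ uniform on $\{1,\dots,d_i\}$ and $V_i$ uniform on $[0,1)$, all independent and independent of $\pi$. Put
$$k_i=\pi(\ell_i),\qquad u_i=(k_i+V_i)/n,\qquad k_i'=\lfloor n'u_i\rfloor .$$
Given $\pi$, the variable $u_i$ has the law of $U$ conditioned on $\lfloor nU\rfloor\in E_i$. So it suffices to bound the probability of $F=\{k_i'\in E_i\text{ for all }i\in S\}$ by the bracket in (2.2).

As $u_i\ge1/4$, we have $k_i'>k_i$. Hence $k_i'=k_l$ is impossible when $\ell_i=\ell_l$, and otherwise it has conditional probability at most $1/(K-1)$. Thus, outside an event of probability at most $2r^2/K$, no $k_i'$ equals any $k_l$. Suppose this is so, and condition on all the $\ell_i,V_i,k_i$. The ranks $\pi^{-1}(k)$ of the different points $k\in D_N$ among the $k_i'$ are then drawn without replacement from at least $K-r$ unused ranks. There are two cases.

- If the $k_i'$ are distinct, $F$ has conditional probability at most $\prod_{i\in S}d_i/(K-2r)$. For large $N$ this is at most $2\prod_{i\in S}d_i/K$.
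- If $k_i'=k_l'$ for a given pair $i\neq l$, then $F$ has conditional probability at most $d_i/(K-r)$. This equality implies $|k_i-k_l|\le1$, an event of probability at most $1/d_i+2/(K-1)$. So each of the fewer than $r^2/2$ pairs contributes at most $4/K$.

This proves (2.2). Expanding the product in (2.1), we obtain for $|n-n'|\ge4$
$$\mathbb EW_nW_{n'}\le2Q^2+\frac{4r^2}K\prod_i(z_i^2+z_i)\le2Q^2+\frac{4r^22^r}KQ .$$
Since $|R'|\le2K$, it follows that $\mathbb EW^2\le2|R'|^2Q^2+15r^22^r|R'|Q$. By the Cauchy–Schwarz inequality and $15r^32^r\le30^r$,
$$\mathbb P\{W>0\}\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge\frac{e^{-4}}{2+30^r/(|R|Q)},$$
which gives the theorem. □

**Proof of Theorem 2.2.** For large $N$, at least $N/(3C\log N)$ consecutive rows in $(N/2,N]$ share a common value $m$ of $m_n$. Keep every $\lceil N^{\eta/2}\rceil$th of them. The resulting set $R$ satisfies $2N^{1-\eta}\le|R|\le N^{1-\eta/2}$.

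Two entries generated by different uniform variables agree with probability at most $2/N$. Also, $\mathbb P\{\lfloor nU_j\rfloor=\lfloor n'U_j\rfloor\}\le1/|n-n'|$. Hence the probability that an entry of a given row in $R$ is repeated among the rows in $R$ is at most
$$2m^2|R|/N+2mN^{-\eta/2}(1+\log N)\to0 .$$
By Markov's inequality, with probability tending to one at least half of the rows in $R$ have no such entry. □

## 3. Averages of the large observations

Throughout this section $m_n/\log n\to\infty$ and $\tau=\tau(X)$. For $L>0$ let
$$\mu_n^L=\frac1{m_n}\sum_{j=1}^{m_n}X_{Z_{n,j}}I(X_{Z_{n,j}}\ge L),$$
which is nonincreasing in $L$.

**Theorem 3.1.** *In every model, $\lim_{L\to\infty}\limsup_n\mu_n^L\le\tau$ a.s.*

**Theorem 3.2.** *In both basic models, $\limsup_n\mu_n^L\ge\tau$ a.s. for every $L>0$.*

The function $\Psi_n(t,L)$ is nonincreasing in $t$ and in $L$. Since $m_n$ is nondecreasing and $h_n$ is nonincreasing in $n$, the sequence $\Psi_n(t,L)/n^2$ is nonincreasing. Hence the series in (1.1) converges if and only if $\sum_{N\in\mathbb D}\Psi_N(t,L)<\infty$. We also use repeatedly that $\mathbb E|X|<\infty$ implies $xp(x)\to0$, and that it implies the summability of $xp(x)$ along any increasing geometric progression.

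**Proof of Theorem 3.1.** Let $t>\tau$ and $0<\varepsilon<1$. Put $\rho=1+\varepsilon$, $\delta=\varepsilon/(t+4)$, $A=48/(\varepsilon\delta)$ and $e_L=\mathbb E[XI(X\ge L)]$. Write $\Psi_N=\Psi_N(t,L)$, and take $L\ge1$ so large that
$$\sum_{N\in\mathbb D}\Psi_N<\infty,\qquad xp(x)\le1\ \ (x\ge L),\qquad 3e^Ae_L\le\delta/2 .$$
Let $Y_k$ be the largest point of the grid $\{L\rho^a:a=0,1,\dots\}$ not exceeding $X_k$, and $Y_k=0$ if $X_k<L$. Let $\overline Y_n$ be the bootstrap mean of the $Y_k$. As $\mu_n^L\le\rho\overline Y_n$, it is enough to prove that $\limsup\overline Y_n\le t+3\varepsilon$ a.s.

*Step 1: admissible values.* Let $N\in\mathbb D$ be so large that $\Psi_N<1$. Call a grid point $x$ *admissible* if $x\le N$ and $Np(x)>\Psi_N$. If $\mathbf x$ has admissible entries and $|\mathbf x|\ge tm_N$, then $v_N(\mathbf x)\le\Psi_N<\min\{1,Np(x_1)\}$. Therefore
$$w_N(\mathbf x)<1/N,\qquad\min\{1,Np(x_1)\}\,w_N(\mathbf x)\le\Psi_N/N.\tag{3.1}$$
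Since $h_N(x)\ge1/N$ on the grid, every admissible point is less than $tm_N$.

Let $G_N$ be the event that the following three conditions hold:

(a) every nonzero $Y_k$, $k<2N$, is admissible;

(b) $\#\{k<2N:X_k\ge x\}\le11Np(x)+(N/x)^\delta$ for all grid points $x\le N$;

(c) $\sum_{k<2N}Y_k\le3Ne_L$.

Then a.s. $G_N$ holds for all large $N\in\mathbb D$. Indeed, (a) fails with probability at most $2Np(N)+2\Psi_N$, and (c) follows from the strong law. For (b), put $u=N/x\ge1$, $\nu=2Np(x)$ and $y=11Np(x)+u^\delta$. Since $e\nu/y<1/2$ and $y\ge1$, (1.2) bounds the probability of failure at $x$ by
$$e\nu\,2^{1-u^\delta}=4e\,xp(x)\,u\,2^{-u^\delta}.$$
This is summable over $N\in\mathbb D$ with $N\ge x$, and then over the grid points $x$.

Fix $n\in(N,2N]$ and write $m=m_n\ge m_N$. Let $\mathbb P^*$ denote probability given $\{X_k\}$, and put $\hat p(x)=n^{-1}\#\{k<n:X_k\ge x\}$. For admissible $x$ we have $h_N(x)\le1$, so on $G_N$
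$$x\hat p(x)\le12\,h_N(x)^{1-\delta}.\tag{3.2}$$
Call an admissible point *small* if it is at most $\varepsilon m$, and *large* otherwise.

*Step 2: the small values.* Suppose that small points exist. Let $x_\circ$ minimize $x^{-1}\log(1/h_N(x))$ among them, and let $\lambda$ be the minimum. Applying (3.1) to $\lceil tm/x_\circ\rceil$ copies of $x_\circ$ gives
$$\lambda(t+\varepsilon)m>\log N.\tag{3.3}$$
Let $Y^*$ be a single bootstrap draw from $Y_0,\dots,Y_{n-1}$. We use (c) for the points with $\lambda x\le A$, and (3.2) together with $h_N(x)\le e^{-\lambda x}$ for the others. On $G_N$ this gives
$$\sum_{x\text{ small}}\mathbb P^*\{Y^*=x\}\big(e^{(1-\delta)\lambda x}-1\big)\le3\lambda e^Ae_L+\sum_{\text{grid }x>A/\lambda}\frac{12}x\le\frac{\delta\lambda}2+\frac{24\lambda}{A\varepsilon}=\delta\lambda .$$
Let $V$ be the sum of the small values among any specified subset of the $m$ draws. By the exponential Markov inequality, on $G_N$ and for $0\le y\le t+3\varepsilon$,
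$$\mathbb P^*\{V\ge ym\}\le e^{-(1-\delta)\lambda ym+\delta\lambda m}\le e^{-\lambda(y-\varepsilon)m}.\tag{3.4}$$
If there are no small points, then $V=0$, and the cases below that involve $V$ do not arise.

*Step 3: the large values.* Suppose that $G_N$ holds and $\overline Y_n\ge t+3\varepsilon$. List the large values drawn in nonincreasing order, stopping when their sum reaches $tm$ or when none is left. If the list is empty, then $V\ge(t+3\varepsilon)m$ for the full row. By (3.3) and (3.4) this has probability at most $N^{-(t+2\varepsilon)/(t+\varepsilon)}$.

Otherwise the list is a pattern $\mathbf x$ with $r\le1+t/\varepsilon$ grid points in $(\varepsilon m,tm)$. The number of such patterns is bounded in terms of $t$ and $\varepsilon$. If $|\mathbf x|\ge tm$, put $s=0$. If $|\mathbf x|<tm$, put $s=\lceil(tm-|\mathbf x|)/x_\circ\rceil$. In the latter case the small values among the other $m-r$ draws sum to at least $(t+3\varepsilon)m-|\mathbf x|$. By (3.4) the probability of this is at most
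$$e^{-\lambda((t+2\varepsilon)m-|\mathbf x|)}\le e^{-\lambda sx_\circ}=h_N(x_\circ)^s .$$
Let $\mathbf x'$ be $\mathbf x$ followed by $s$ copies of $x_\circ$, so that $|\mathbf x'|\ge tm$. A union bound over the positions of the large draws shows that, on $G_N$, the $\mathbb P^*$-probability that $\overline Y_n\ge t+3\varepsilon$ with list $\mathbf x$ is at most
$$m^r\prod_{i=1}^r\hat p(x_i)\cdot\frac{w_N(\mathbf x')}{w_N(\mathbf x)}.\tag{3.5}$$
The $i$th of $r$ successive draws repeats an earlier index with probability at most $(i-1)/n$. Consequently
$$\mathbb E\prod_{i=1}^r\hat p(x_i)\le p(x_1)\prod_{i=2}^r\Big(p(x_i)+\frac{i-1}n\Big)\le r!\,\min\{1,Np(x_1)\}\,\frac{w_N(\mathbf x)}{x_1\cdots x_r}.$$
Since $x_i>\varepsilon m$, (3.1) shows that the expectation of (3.5) is at most $r!\,\varepsilon^{-r}\Psi_N/N$. Altogether,
$$\sum_{N<n\le2N}\mathbb P\big(\{\overline Y_n\ge t+3\varepsilon\}\cap G_N\big)\le C(t,\varepsilon)\Psi_N+N^{-\varepsilon/(t+\varepsilon)}.$$
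This is summable over $\mathbb D$, and the Borel–Cantelli lemma completes the proof. □

Theorem 3.2 requires four lemmas, all for the basic models. The first transfers Theorem 2.1 to the observations, and the second is a zero–one law. The last two handle the two kinds of pattern to which the general case will be reduced.

Let $\mathcal E$ be the $\sigma$-field generated by the order statistics of each of the blocks $\{X_k:k\in D_N\}$. Let $A(N,R,J,\mathbf x)$ be the event that, for some $n\in R$ and distinct $j_1,\dots,j_r\in J$, we have $Z_{n,j_i}\in D_N$ and $X_{Z_{n,j_i}}\ge x_i$ for all $i$.

**Lemma 3.3.** *Let $N$ and $R$ be as in Theorem 2.1, and let $\mathbf x$ be a pattern with $r\le\log N$ and all $h_N(x_i)\le1$. Suppose that $1/x_r\le\kappa\le1/4$ and $|J|\ge8\kappa|\mathbf x|$. Then there is an event $H_N$, determined by the order statistics of $\{X_k:k\in D_N\}$, such that $\mathbb P(H_N)\ge\frac1{16}\min\{1,Np(x_1)\}$ and*
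$$\mathbb P\big(A(N,R,J,\mathbf x)\mid\mathcal E\big)\ge c_1\min\{1,(\kappa/1920)^r|R|\,w_N(\mathbf x)\}\quad\text{on }H_N .$$

**Proof.** Put $d_i=\max\{1,\lfloor Kp(x_i)/16\rfloor\}$, $s_i=\lfloor\kappa x_i\rfloor$ and $B_i=\#\{k\in D_N:X_k\ge x_i\}$. Let $H_N=\{B_i\ge d_i\text{ for all }i\}$. This is the intersection of two increasing events.

The first is $\{B_1\ge1\}$, which has probability at least $\frac18\min\{1,Np(x_1)\}$. The second is $\{B_i\ge\lfloor Kp(x_i)/16\rfloor\text{ for all }i\}$. For each value $d\ge1$ of this integer part only the largest corresponding $x_i$ matters. So by (1.2) the second event fails with probability at most $\sum_{d\ge1}e^{-2d}<1/2$. Increasing events of independent variables are positively correlated (Harris [11]), and the bound on $\mathbb P(H_N)$ follows.

Let $\pi$ list $D_N$ in decreasing order of the $X_k$, with ties broken by independent randomization. Then $\pi$ is uniform and independent of $\mathcal E$ and the $U$'s. On $H_N$ we have $X_k\ge x_i$ for every $k\in E_i$. Finally,
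$$\kappa h_N(x_i)/64\le s_id_i/K\le4\kappa h_N(x_i)\le1,$$
so Theorem 2.1 applies. □

**Lemma 3.4.** *The variable $\limsup_n\mu_n^L$ is a.s. constant, possibly infinite.*

**Proof.** Fix $k$ and $\varepsilon>0$. By (1.2), the probability that $k$ occurs at least $\varepsilon m_n$ times in row $n$ is at most $(e/(\varepsilon n))^{\varepsilon m_n}$ for large $n$, which is summable. Hence, for almost every realization of the $U$'s, the upper limit is a tail function of $\{X_k\}$. By Kolmogorov's zero–one law it is a.s. a function of the $U$'s alone. In the triangular model this function is unchanged when finitely many rows are altered. In the single-sequence model it is unchanged by finite permutations of $U_1,U_2,\dots$. The laws of Kolmogorov and of Hewitt and Savage, respectively, finish the proof. □

For the next two lemmas, fix $t>0$ and an integer $q\ge3$. Put $\gamma=1/(4q^2)$ and $\kappa=\min\{1/4,1/(32t)\}$. Choose $\delta\in(0,1/e]$ with $\log(1/\delta)\ge(2/\gamma)\log(1920/\kappa)$. Let $L\ge1/\kappa$ be so large that $xp(x)\le\delta$ for $x\ge L$. Then $h_N(x)\le\delta$ whenever $L\le x\le\delta N$. The patterns below depend on $N$, and finitely many $N$ are discarded without mention.

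**Lemma 3.5.** *Suppose that for each $N$ in a set $\mathcal N\subset\mathbb D$ there is a pattern $\mathbf x$ with entries in $[L,\delta N]$ and $|\mathbf x|\ge tm_N$, such that either $r=1$ or $w_N(\mathbf x)\ge N^{\gamma-1}$. If $\sum_{N\in\mathcal N}\min\{1,Np(x_1)\}=\infty$, then $\limsup\mu_n^L\ge t$ a.s.*

**Proof.** In either case $\delta^r\ge w_N(\mathbf x)\ge1/N$. Hence $r\le\log N/\log(1/\delta)\le\log N$, and $m_N\le r\delta N/t\le N^2$. Sort the rows in $(N/2,N]$ according to the interval $(2^{-a-1}m_N,2^{-a}m_N]$ that contains $m_n$. This gives a number $M\in[m_{N/2},m_N]$ and a set $R$ of at least $N/(8\log N)$ rows with $M/2<m_n\le M$. Let $J=\{1,\dots,\lceil M/2\rceil\}$.

If $x_1\ge tM$, let $\mathbf y$ consist of the single entry $tM$. Then
$$(\kappa/1920)|R|\,w_N(\mathbf y)\ge\frac{\kappa tM}{1920\cdot8\log N}\to\infty .$$
If $x_1<tM$, then $r>1$, and we let $\mathbf y$ be the shortest initial segment of $\mathbf x$ with sum at least $tM$. It has $r'\le r$ entries, and by the choice of $\delta$
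$$(\kappa/1920)^{r'}|R|\,w_N(\mathbf y)\ge N^{-\gamma/2}N^{\gamma}/(8\log N)\to\infty .$$
In both cases $tM\le|\mathbf y|\le2tM$ and $y_1\le x_1$. By Lemma 3.3, the event $A_N=A(N,R,J,\mathbf y)$ satisfies $\mathbb P(A_N\mid\mathcal E)\ge c_1$ on $H_N$.

The $H_N$ are independent and their probabilities have infinite sum, so a.s. infinitely many of them occur. By the conditional reverse Fatou lemma, infinitely many $A_N$ occur with probability at least $c_1$. On $A_N$, some $n\in R$ has $\mu_n^L\ge tM/m_n\ge t$. Now apply Lemma 3.4. □

**Lemma 3.6.** *Suppose that for each $N\in\mathcal N\subset\mathbb D$ there is a pattern $\mathbf x$ with at most $q$ entries, all in $[L,\delta N/2]$, and with $|\mathbf x|\ge tm_N$. If $\sum_{N\in\mathcal N}v_N(\mathbf x)=\infty$, then $\limsup\mu_n^L\ge(1-2/q)t$ a.s.*

**Proof.** If the $N$ with $x_1\ge tm_{N/2}$ carry an infinite part of the sum, apply Lemma 3.5 to the patterns $(x_1)$ at $N/2$. Otherwise discard these $N$. For the remaining ones $tm_N/q\le x_1<tm_{N/2}$, and so $m_{N/2}>m_N/q$.

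Let $\rho=1+1/q$ and $M_a=\rho^a$. Divide $\mathcal N$ into the finite classes
$$\mathcal N_a=\{N\in\mathcal N:M_{a-1}<m_N\le M_a\}.$$
For $N\in\mathcal N_a$, round each entry of $\mathbf x$ down to a multiple of $tM_a/q^2$ and delete the zeros. The new pattern has sum at least $(1-2/q)tM_a$, and its entries lie in $[L,tM_a]$ for large $a$. Each surviving entry is at least half its former size, so $v_N$ decreases by a factor of at most $2^q$.

The vector $\mathbf x/M_a$ now takes only finitely many values. After shrinking $\mathcal N$, keeping the sum infinite, we may assume that this vector is the same for all $N$, and that all $a$ which occur are congruent modulo $q$. In particular, $\mathbf x$ depends only on $a$.

Let $J_a$ be the set of integers in $(M_a/(4q),M_a/(2q)]$. These sets are disjoint, since $\rho^q\ge2$. For $N\in\mathcal N_a$, every row $n$ in $R=(N/2,N]$ satisfies $\max J_a\le m_n\le M_a$. We have $|J_a|\ge M_a/(5q)$ and $|\mathbf x|\le qtM_a$. So Lemma 3.3 applies with $\min\{1/4,1/(40q^2t)\}$ in the role of $\kappa$. For $A_N=A(N,R,J_a,\mathbf x)$ it gives
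$$\mathbb P(A_N)\ge c_2\,v_N(\mathbf x),\qquad c_2=c_2(q,t)>0 .$$
The events $B_a=\bigcup_{N\in\mathcal N_a}A_N$ depend on disjoint sets of $X$'s and $U$'s, so they are independent. We show that
$$\mathbb P(B_a)\ge\frac{c_2}4\min\Big\{1,\sum_{N\in\mathcal N_a}v_N(\mathbf x)\Big\}.\tag{3.6}$$

Split the sum as $\Sigma_1+\Sigma_2$, according as $Np(x_1)\ge1$ or $Np(x_1)<1$. In $\Sigma_1$ the weight $w_N(\mathbf x)$ does not depend on $N$. Hence $\min\{1,\Sigma_1\}$ is at most twice the last term of $\Sigma_1$, and $\mathbb P(B_a)\ge\frac12c_2\min\{1,\Sigma_1\}$.

For an $N$ in $\Sigma_2$, intersect $A_N$ with the event that $X_k<x_1$ for all $k\in D_{N'}$ with $N'\in\mathcal N_a$, $N'<N$. The latter event is independent of $A_N$ and has probability at least $1-Np(x_1)/4\ge3/4$. The intersections are disjoint, because $A_N$ requires $X_k\ge x_1$ for some $k\in D_N$. Thus $\mathbb P(B_a)\ge\frac34c_2\Sigma_2$, and (3.6) follows.

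By the second Borel–Cantelli lemma, a.s. infinitely many $B_a$ occur. On $B_a$, some row of the corresponding blocks has $\mu_n^L\ge|\mathbf x|/M_a\ge(1-2/q)t$. □

**Proof of Theorem 3.2.** We may assume that $\tau>0$ and that $L$ is large. Let $0<t_0<\tau$ and $q\ge3$. Put $t=(1-1/q)t_0$, and take $\gamma,\delta,L$ as above. For each $N\in\mathbb D$ choose a pattern with $x_r\ge L$, $|\mathbf x|\ge t_0m_N$ and $v_N(\mathbf x)\ge\Psi_N(t_0,L)/2$. Then $\sum v_N(\mathbf x)=\infty$.

The terms with $x_1>\delta N/2$ have finite sum, and so do those with $w_N(\mathbf x)<N^{-1-\gamma}$. Discard both kinds. Let $\sigma$ and $w'$ be the sum and the weight of the entries $x_i$ with $i>q$, with $\sigma=0$ and $w'=1$ if there are none. At least one of the following cases carries an infinite part of the series.

(i) $\sigma\le t_0m_N/q$. Keep only the entries with $i\le q$. Their sum is at least $tm_N$, and $v_N$ does not decrease. Lemma 3.6 applies.

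(ii) $\sigma>t_0m_N/q$ and $w'\ge N^{-1/(2q)}$. Form a pattern from $q$ copies of each $x_i$ with $i>q$. Its sum exceeds $t_0m_N$, its weight is at least $N^{-1/2}$, and its largest entry is at most $x_1$. Lemma 3.5 applies.

(iii) $w'<N^{-1/(2q)}$. Cut $\mathbf x$ into consecutive groups of $q$ entries, the last possibly shorter. From each group except the first, delete an entry with the smallest value of $h_N$. A deleted entry is at most $1/q$ times the sum of the preceding group, so the remaining sum is at least $tm_N$. Its value of $h_N$ is at most the $q$th root of the weight of its own group. So the remaining weight is at least
$$w_N(\mathbf x)\,(w')^{-1/q}\ge N^{-1-\gamma+1/(2q^2)}=N^{\gamma-1}.$$
Again Lemma 3.5 applies.

In every case $\limsup\mu_n^L\ge(1-2/q)(1-1/q)t_0$ a.s. By monotonicity in $L$, this holds for all $L>0$. Let $q\to\infty$ and $t_0\uparrow\tau$. □

## 4. Bootstrap means

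We begin with sample sizes that are at most logarithmic along a subsequence. Let
$$\Lambda(t)=\sup_{\lambda\in\mathbb R}\{\lambda t-\log\mathbb Ee^{\lambda X}\}$$
be Cramér's rate function. No exponential moment is assumed.

**Theorem 4.1.** *Suppose that $c=\liminf m_n/\log n<\infty$, and let $\Gamma$ be the closure of $\{t:\Lambda(t)<1/c\}$, where $1/0=\infty$. In every model,*
$$\inf\Gamma\le\liminf\mu_n\le\limsup\mu_n\le\sup\Gamma\quad\text{a.s.}$$
*In both basic models the outer inequalities are equalities, and a.s. the set of finite limit points of $\{\mu_n\}$ is exactly $\Gamma$.*

The main theorem covers all other nondecreasing sample sizes.

**Theorem 4.2.** *Suppose that $m_n/\log n\to\infty$. In every model,*
$$\mu-\tau(-X)\le\liminf\mu_n\le\limsup\mu_n\le\mu+\tau(X)\quad\text{a.s.}$$
*In both basic models the outer inequalities are equalities.*

Thus the strong dependence between the rows of the single-sequence model has no effect on the extreme limits.

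**Corollary 4.3.** *If $X$ is nondegenerate, the following are equivalent:*

1. *$\mu_n^\star\to\mu$ a.s.;*
2. *$\mu_n^\triangle\to\mu$ a.s.;*
3. *$\mu_n\to\mu$ a.s. in every model;*
4. *$m_n/\log n\to\infty$ and $\tau(X)=\tau(-X)=0$.*

For regularly growing sample sizes, $\tau$ can be compared with a constant that involves only the largest observation. Section 5 shows that this fails in general.

**Theorem 4.4.** *Suppose that $m_n\sim g_n\log n$, where $g_n$ is eventually nondecreasing, $g_n\to\infty$ and $g_n=o(n)$. Put*
$$b_n=g_n\log(n/g_n),\qquad\beta=\inf\Big\{c>0:\sum_np(cb_n)<\infty\Big\}.$$
*Then $\beta/2\le\tau(X)\le\beta$. If also $\log m_n=o(\log n)$, then $\tau(X)=\beta$.*

**Corollary 4.5.** *In both basic models the following hold almost surely.*

(i) *If $m_n\sim\log^\alpha n$ with $\alpha>1$, then*
$$\limsup\mu_n=\mu+\inf\{c>0:\mathbb E\exp((X^+/c)^{1/\alpha})<\infty\}.$$

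(ii) *If $m_n\sim n^{1/\alpha}$ with $\alpha>1$, then $\limsup\mu_n=\mu$ when $\mathbb E(X^+)^\alpha<\infty$, and $\limsup\mu_n=\infty$ otherwise.*

(iii) *If $m_n\sim n$, then $\limsup\mu_n=\mu$ when*
$$\mathbb E\Big[\frac{X\log X}{\log\log X}\,I(X>e^e)\Big]<\infty,$$
*and $\limsup\mu_n=\infty$ otherwise.*

Apply (ii) to $X$ and $-X$. In Theorem 4.2 of [7], the range $\alpha>3$ then becomes $\alpha>1$, and the moments of order below $1+\alpha/3$ become the moment of order $\alpha$, as conjectured there. This moment is also sufficient. By (iii), both questions in [7] about $m_n=n$ have a negative answer, for $\mu_n^\star$ as well as for $\mu_n^\triangle$.

**Proof of Theorem 4.1.** The function $\Lambda$ is convex and $\Lambda(\mu)=0$, so $\Gamma$ is an interval containing $\mu$. For $t\ge\mu$, Jensen's inequality shows that the supremum defining $\Lambda(t)$ may be restricted to $\lambda\ge0$. In particular,
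$$\Lambda(t)\le-\log p(t),\qquad t\ge\mu.\tag{4.1}$$

Let $t>\sup\Gamma$. If $c=0$, then $\Lambda(t)=\infty$, so $p(t)=0$ and $\mu_n<t$ a.s. If $c>0$, convexity gives $\Lambda(t)>1/c$. Choose $\lambda>0$ with $\lambda t-\log\mathbb Ee^{\lambda X}>1/c$. Given $\{X_k\}$, the probability that $\mu_n\ge t$ is at most
$$\Big(e^{-\lambda t}\,\frac1n\sum_{k<n}e^{\lambda X_k}\Big)^{m_n}.$$
By the strong law for the variables $e^{\lambda X_k}$, this is a.s. summable. Hence $\limsup\mu_n\le\sup\Gamma$ in every model. The bound for the lower limit is symmetric.

Now consider a basic model. Let $\Lambda(t)<1/c$, and let $O$ be an open interval containing $t$. Choose $C>c$ and $\eta>0$ with $C(\Lambda(t)+\eta)<1-2\eta$. We use the lower bound in Cramér's theorem, which holds for every distribution on the line [8, Theorem 2.2.3]: for all large $m$, the average of $m$ independent copies of $X$ lies in $O$ with probability at least $e^{-m(\Lambda(t)+\eta)}$.

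There are infinitely many $N$ with $m_N\le C\log N$. Given the $U$'s, the rows supplied by Theorem 2.2 yield at least $N^{1-\eta}$ independent averages of this kind. Each lies in $O$ with probability at least $N^{2\eta-1}$. So, with probability tending to one along these $N$, we have $\mu_n\in O$ for some $n\in(N/2,N]$. Therefore $\mu_n\in O$ infinitely often a.s. Applying this to all rational intervals $O$ that meet $\Gamma$ completes the proof. □

**Proof of Theorem 4.2.** It suffices to treat the upper limit. Write
$$\mu_n=\mu_n^L+\xi_n^L-\zeta_n^L,$$
where $\xi_n^L$ and $\zeta_n^L\ge0$ are the bootstrap means of the variables $X_kI(|X_k|<L)$ and $|X_k|I(X_k\le-L)$.

By Hoeffding's inequality [12], applied conditionally, $\xi_n^L$ differs from the corresponding sample mean by more than $\varepsilon$ with probability at most $2\exp(-m_n\varepsilon^2/(2L^2))$. This is summable, so in every model $\xi_n^L\to\mathbb E[XI(|X|<L)]$ a.s. Letting $L\to\infty$ and using Theorem 3.1, we get $\limsup\mu_n\le\mu+\tau(X)$.

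For the converse in a basic model, we must show that large negative observations do not cancel the positive ones. Let $\mathcal G$ be generated by the $U$'s and all the variables $X_kI(X_k\ge L)$. For large $L$,
$$\mathbb E(\zeta_n^L\mid\mathcal G)\le\varepsilon_L:=\frac{\mathbb E[|X|I(X\le-L)]}{\mathbb P\{X<L\}}\qquad\text{for all }n .$$
Choose $\mathcal G$-measurable indices $n_1<n_2<\cdots$ along which $\mu_n^L$ tends to its upper limit, and put $\zeta^L=\liminf_l\zeta^L_{n_l}$. By Fatou's lemma, $\mathbb E\zeta^L\le\varepsilon_L$. By Theorem 3.2,
$$\limsup\mu_n\ge\tau(X)+\mathbb E[XI(|X|<L)]-\zeta^L\quad\text{a.s.}$$
As $L\to\infty$ we have $\varepsilon_L\to0$, so $\zeta^L\to0$ in probability. The result follows. □

**Proof of Corollary 4.3.** If $X$ is nondegenerate, then $p(t)>0$ for some $t>\mu$. By (4.1) and convexity, $\Gamma$ contains points larger than $\mu$ whenever $c<\infty$. So each of the first two statements implies $m_n/\log n\to\infty$, and the rest is Theorem 4.2. □

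**Proof of Theorem 4.4.** The function $g\log(n/g)$ increases in $n$, and in $g$ for $g\le n/e$. Hence $b_n$ is eventually nondecreasing. Moreover $b_n\to\infty$, $b_n=o(n)$, and $\log(n/(cb_n))\sim\log(n/g_n)$ for every $c>0$.

Let $0<c<\beta$ and $x=cb_n$. Consider the pattern consisting of $r=\lfloor\log n/\log(n/x)\rfloor\ge1$ copies of $x$. Its weight is at least $(x/n)^r\ge1/n$, and its sum is at least
$$\frac{x\log n}{2\log(n/x)}\sim\frac c2\,m_n .$$
So for $t<c/2$, any $L$ and all large $n$, we have $\Psi_n(t,L)/n\ge\min\{1/n,p(cb_n)\}$. Since $p(cb_n)$ is eventually nonincreasing and not summable, Cauchy's condensation test shows that these minima are not summable. Thus $\tau(X)\ge\beta/2$. If $\log m_n=o(\log n)$, then $x\sim cm_n$, and the same patterns give $\tau(X)\ge\beta$.

Now let $c>\beta$ and $0<\varepsilon<1$. Then $np(cb_n)\to0$. Take $L=cb_{n_0}$ with $n_0$ large. Patterns with $x_1\ge cb_n$ have $v_n/n\le p(cb_n)$, which is summable. If $L\le x<cb_n$, choose $k\in(n_0,n]$ with $cb_{k-1}\le x<cb_k$. Then $p(x)\le1/k$, so $h_n(x)\le cb_k/k$ and
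$$\log\frac1{h_n(x)}\ge(1-\varepsilon)\log\frac k{g_k}=(1-\varepsilon)\frac{b_k}{g_k}\ge\frac{(1-\varepsilon)x}{cg_n}.$$
Every other pattern with $x_r\ge L$ and $|\mathbf x|\ge tm_n$ therefore satisfies
$$v_n(\mathbf x)/n\le w_n(\mathbf x)\le e^{-(1-\varepsilon)tm_n/(cg_n)}.$$
This is summable for $t>c/(1-\varepsilon)$. Hence $\tau(X)\le\beta$. □

**Proof of Corollary 4.5.** In the three cases $b_n$ is asymptotic to $\log^\alpha n$, to $(1-1/\alpha)n^{1/\alpha}$ and to $n\log\log n/\log n$, respectively. The constant $\beta$ is unchanged if $b_n$ is replaced by an asymptotically equal sequence, and $\sum_np(cb_n)=\mathbb E\#\{n:cb_n\le X\}$. In case (i) this identifies $\beta$ with the stated infimum. In cases (ii) and (iii) it shows that $\beta=0$ if the stated moment is finite, and $\beta=\infty$ otherwise. Apply Theorems 4.2 and 4.4. □

## 5. Remarks and open problems

For general nondecreasing sample sizes the upper limit depends on several draws at once, so the patterns in (1.1) are really needed. To see this, put $M_j=2^{3^j}$ and $N_j=\lfloor e^{\sqrt{M_j}}\rfloor$, and let $m_n=M_j$ for $N_{j-1}<n\le N_j$. For $j\ge2$ we have $\log^2n\le m_n\le\log^6n$ on this range.

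Fix $0<\theta<1$, and let $X$ take only the values $0,M_1,M_2,\dots$, with $p(M_j)=N_j^{-\theta}$. The Borel–Cantelli lemmas give $\limsup X_n/m_n=1$ a.s. for every $\theta$, whereas in both basic models
$$\limsup\mu_n=\mu+\lfloor1/\theta\rfloor\quad\text{a.s.}$$
Indeed, put $r=\lfloor1/\theta\rfloor$. For large $j$ and $N_j/2<n\le N_j$, the pattern of $r$ copies of $M_j$ has $v_n=1$. So $\tau(X)\ge r$. Conversely, let $t>r$, let $L$ be large, and let $N_{j-1}<n\le N_j$ with $j$ large. There are three kinds of pattern.

- If $x_1>M_j$, then $v_n/n\le N_{j+1}^{-\theta}$.
- If $x_1\le M_j$ and more than $r$ entries exceed $M_{j-1}$, then $w_n\le(n^{-\theta}\log^6n)^{r+1}$.
- Otherwise at least $(t-r)M_j^{2/3}\ge2\log n$ entries lie in $[L,M_{j-1}]$. Each has $h_n\le1/e$, and so $w_n\le n^{-2}$.

All three bounds are summable in $n$, so $\tau(X)=r$.

With the same $m_n$, let $X$ instead take the values $0$ and $M_j/j$, with $p(M_j/j)=N_j^{-1/j}$. Then $X_n/m_n\to0$ a.s., but the patterns of $j$ copies of $M_j/j$ show that $\tau(X)\ge1$. Thus the strong law fails although no single observation is significant, and the monotonicity of $g_n$ cannot be dropped from Theorem 4.4.

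For $m_n=\lfloor n^{1/\alpha}\rfloor$, complete convergence holds exactly when $\mathbb E|X|^{1+\alpha}<\infty$ [7, Theorem 4.3]. By Corollary 4.5, for $\alpha>1$ almost sure convergence requires exactly one moment less. So the two modes of convergence differ in both basic models, however large $\alpha$ is.

Two questions remain open. We do not know whether the two basic models have the same upper limit when $\{m_n\}$ is not monotone; Theorem 2.1 allows arbitrary sets of rows, but Section 3 uses monotonicity throughout. Also, when $m_n/\log n\to\infty$ we have found the extreme limit points of $\{\mu_n\}$, but not the whole set of limit points. The conjectures in [7] on the size of the intersections of the multisets are not needed for our results, and are not addressed here.
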